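# On the line between reducible and irreducible set optimization problems for generic maps with smooth convex values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some set optimization problems are vector optimization problems in disguise: a single map into a finite dimensional ordered space yields the same solutions on every feasible set. We determine when this happens for generic smooth maps on a compact convex domain in $\mathbb R^n$ whose values are convex bodies with smooth, positively curved boundary. The ordering cone is polyhedral, and the order relation is the l-less, the u-less or, for a solid cone, the set less relation. A continuous reduction exists if and only if no three strictly ordered values touch in a direction from the relative interior of a face of the dual cone of dimension between $2$ and $n-1$. For $n\ge2$, a reduction to a multiobjective problem exists if and only if no two strictly ordered values touch in this way on a face of dimension at least $2$. For the natural ordering cone, generic problems in two variables are therefore reducible. From three variables on there is an open set in which generic problems have no reduction with a closed cone, not even a discontinuous one. We also construct an explicit irreducible test instance with known solution set.

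**Key Words:** Set optimization, Set approach, Vector optimization, Order embeddings, Genericity, Test instances

**Mathematics subject classifications (MSC 2020):** 06A06, 49J53, 58K40, 90C29, 90C31

## 1 Introduction

In set optimization with the set approach, feasible points are ranked by comparing sets. Such comparisons are expensive, so it is useful to know when they can be replaced by comparisons of vectors. For convex values, Jahn [11] obtained such a replacement from support functions, but its image space is infinite dimensional. Eichfelder and Gerlach [2] gave finite dimensional replacements for translates of a fixed set, for boxes and for balls, and used them to construct test instances. Their stated aim was to begin separating these simple problems from those without a multiobjective representation.

Later vectorization schemes approximate the solution set by multiobjective problems [3, 4, 5]. With auxiliary variables, they can recover the weakly minimal solutions on a given feasible set exactly, for instance for polytope values or a convex graph [3, 4]. Linear reductions of polyhedral orders are studied in [13]. In the negative direction, order dimension [1] can exclude componentwise orders, as it does for the Lorentz order [14]. It cannot exclude other convex cones. To our knowledge, the literature contains no criterion which decides reducibility when the map, the dimension and the cone may all be chosen freely.

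We give such a criterion for generic smooth maps with smooth, positively curved convex values, on a compact convex domain and with a polyhedral ordering cone. As in [2], a reduction uses no auxiliary variables and does not depend on the feasible set. The answer depends only on how ordered values touch each other (Theorem 3.13). Touching *pairs* decide whether a multiobjective problem suffices, provided that there are at least two variables. Touching *triples* decide whether any continuous finite dimensional vector problem suffices. This gives a sharp threshold for the number $n$ of variables (Corollary 3.14). Reducibility is generic exactly for $n\le2$ if the ordering cone is solid, and exactly for $n\le m$ if subsets of $\mathbb R^m$ are ordered by inclusion.

The reductions are nonlinear, and they do not require the support functions to span a finite dimensional space. We construct them from Malgrange's preparation theorem and an inequality of Glaeser [8]. For the converse, we show that a reduction near a nondegenerate touching triple forces the support function to satisfy an algebraic differential equation. The final counting argument goes back to Hilbert's thirteenth problem and Ostrowski [15], but it needs derivatives which a reduction need not have. In the spirit of the regularity theory of functional equations [12], we obtain them by integration, using velocity averaging [6, 9].

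Section 2 contains the definitions and two tools from singularity theory. The characterization is proved in Section 3. In Section 4 we apply the results to test instances.

## 2 Basics of set optimization and reductions

Let $m\ge2$, let $X\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $C\subset\mathbb R^m$ be a pointed polyhedral cone with dual cone $C^*$. We allow $C=\{0\}$. Smooth means $C^\infty$, and $\mathbb S$ is the unit sphere of $\mathbb R^m$. We use the relations

$$A\preccurlyeq^l_C B:\Leftrightarrow B\subset A+C,\qquad A\preccurlyeq^u_C B:\Leftrightarrow A\subset B-C,$$

and their conjunction $\preccurlyeq^s_C$. We fix $\star\in\{l,u,s\}$ and assume $\operatorname{int}C\ne\emptyset$ if $\star=s$.

For $F\colon X\rightrightarrows\mathbb R^m$ we write $x\preccurlyeq y$ if $F(x)\preccurlyeq_C^\star F(y)$, and $x\prec y$ if in addition $y\not\preccurlyeq x$. A point $\bar x\in S\subset X$ is a minimal solution of

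$$\min_{x\in S}F(x)\tag{SOP$_{F,S}$}$$

if there is no $x\in S$ with $x\prec\bar x$.

**Definition 2.1.** *A reduction of $F$ consists of a map $f\colon X\to\mathbb R^N$ and a pointed convex cone $K\subset\mathbb R^N$ such that, for every $S\subset X$, the minimal solutions of* $(\mathrm{SOP}_{F,S})$ *are the efficient solutions of $\min_{x\in S}f(x)$ w.r.t. $K$. It is called multiobjective if $K=\mathbb R^N_+$.*

The finite dimensional reformulations in [2] are of this kind. For a single set $S$ the question would be trivial, since one could minimize the indicator function of the nonminimal points. Considering sets with two elements shows that $(f,K)$ is a reduction if and only if

$$x\prec y\iff f(y)-f(x)\in K\setminus\{0\}\qquad\text{for all }x,y\in X.\tag{1}$$

Let $\mathcal F$ be the set of all $h\in C^\infty(\mathbb R^n\times\mathbb S)$, extended positively homogeneously in the second variable, such that $\nabla^2_uh(x,u)$ is positive definite on $u^\perp$ for all $x\in X$ and $u\in\mathbb S$. For $x\in X$, the function $h(x,\cdot)$ is then the support function of a convex body $F(x)$ with smooth, positively curved boundary. We identify $F$ with $h$. With the topology of locally uniform convergence of all derivatives, $\mathcal F$ is open in a Fréchet space and hence a Baire space. A property is *generic* if it holds on a residual set.

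To treat the three relations together, put $\Gamma:=C^*$, $-C^*$ or $C^*\cup(-C^*)$ for $\star=u$, $l$ or $s$, respectively. The symbol $\Gamma_0$ denotes one of the at most two convex cones forming $\Gamma$, and a face of $\Gamma$ is a face of such a cone. On a conic neighborhood of $\Gamma\setminus\{0\}$, put $\sigma:=h$ near the part $C^*$ and $\sigma:=-h$ near the part $-C^*$. By [11, Theorem 2.1],

$$x\preccurlyeq y\iff\Delta_{xy}:=\sigma(y,\cdot)-\sigma(x,\cdot)\ge0\text{ on }\Gamma.\tag{2}$$

Perturbations of $\sigma$ are extended to perturbations of $h$ by a cutoff on $\mathbb S$.

For $u\in\Gamma\setminus\{0\}$, let $r(u)$ be the dimension of the face which contains $u$ in its relative interior. For the natural ordering cone this is the number of nonzero components of $u$. Given a face $G$ of $\Gamma_0$, we write $L:=\operatorname{span}G$ and denote by $\nabla_G$ the orthogonal projection of the $u$-gradient onto $L$.

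Suppose that a smooth homogeneous function $D\ge0$ on $\Gamma$ vanishes at $\ell\in\Gamma_0\setminus\{0\}$. Then $\langle\nabla D(\ell),\cdot\rangle\ge0$ on $\Gamma_0$, and therefore

$$\langle\nabla D(\ell),e\rangle=0\text{ for some }e\in\operatorname{ri}G\ \Longrightarrow\ \nabla_GD(\ell)=0.\tag{3}$$

**Lemma 2.2.** *For each $\ell\in\Gamma_0\setminus\{0\}$ there is a compact set $B_\ell\subset\Gamma_0$ with the following properties.*

*(i) Each $e\in B_\ell$ lies in the relative interior of a face of dimension at least $2$ which contains $\ell$.*

*(ii) For each $\varepsilon_0>0$, the rays through the points $\ell+\varepsilon e$ with $e\in B_\ell$ and $0\le\varepsilon\le\varepsilon_0$ cover a neighborhood of $\ell$ in $\Gamma_0$.*

*Proof.* Since $\Gamma_0$ is polyhedral, there is $\rho>0$ with $\ell+\rho v\in\Gamma_0$ for all unit vectors $v\in(\Gamma_0+\mathbb R\ell)\cap\ell^\perp$. The set of the corresponding points $e=\ell+(\ell+\rho v)$ has both properties. □

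A smooth map $g$ has *finite multiplicity* at $x_0$ if the components of $g-g(x_0)$ generate an ideal of finite codimension in the ring of smooth germs at $x_0$.

**Theorem 2.3.** *(i) (Malgrange, see [10, Chapter IV].) Let $J$ be an ideal of smooth germs in $(x,\omega)$ at $(x_0,\omega_0)$ whose restriction to $\omega=\omega_0$ has finite codimension. Then every germ is congruent modulo $J$ to a polynomial in $x$ whose coefficients are smooth germs in $\omega$.*

*(ii) (Tougeron [16], see also [7, Chapter III].) Let $n\le r$. There are algebraic sets $\Sigma_l$ of $l$-jets of germs $(\mathbb R^n,0)\to(\mathbb R^r,0)$, with codimension tending to infinity, such that every germ with $l$-jet outside $\Sigma_l$ has finite multiplicity.*

## 3 Reducible and irreducible set optimization problems

### 3.1 Set-valued maps with touching values

We call $x\prec y$ a *touching pair* at $u\in\Gamma\setminus\{0\}$ if $\sigma(x,u)=\sigma(y,u)$. If moreover $x\prec z\prec y$, we speak of a *touching triple*. The values then share a supporting hyperplane with normal $u$.

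**Example 3.1.** *Let $X=[0,1]^3$, $C=\mathbb R^2_+$ and $\star=u$, and let $F(x)$ be the disc with center $(x_1,x_2)$ and radius $1+x_3$. For each unit vector $u\in\mathbb R^2_+$, three consecutive points on a line with direction $(-u,1)$ form a touching triple. This map is reducible with $f(x)=x$ and*

$$K=\{w\in\mathbb R^3\mid w_1u_1+w_2u_2+w_3\|u\|\ge0\ \ \forall u\in\mathbb R^2_+\}.$$

*By the forthcoming Example 4.1, arbitrarily small perturbations of it have no reduction with a closed cone.*

We first make touching stable. Let $G$ be a face of $\Gamma_0$ with $\dim G\ge2$. A smooth homogeneous function $\Delta$ has *strict contact* along $G$ at $u\in G\cap\mathbb S$ if

(a) $\nabla_G\Delta(u)=0$, and hence $\Delta(u)=0$,

(b) $\nabla^2\Delta(u)$ is positive definite on $L\cap u^\perp$,

(c) $\langle\nabla\Delta(u),\cdot\rangle>0$ on $\Gamma_0\setminus G$, and

(d) $\Delta>0$ on $\Gamma\setminus\mathbb R_+u$.

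For an example, let $\nu$ be a linear function which is nonnegative on $\Gamma_0$ and vanishes there exactly on $G$. Put

$$\theta:=\|\cdot\|-\langle u,\cdot\rangle+\nu\quad\text{near }\Gamma_0,\tag{4}$$

and $\theta:=\|\cdot\|$ near $-\Gamma_0$ if $\star=s$. Then $\theta$ has strict contact at $u$.

**Lemma 3.2.** *Let $\Delta$ have strict contact along $G$ at $u$, and let $\Delta'$ be homogeneous and sufficiently $C^2$-close to $\Delta$ near $\Gamma\cap\mathbb S$. Then $\Delta'|_{L\cap\mathbb S}$ has exactly one critical point $\tilde u$ near $u$, and $\tilde u$ depends smoothly on smooth parameters. If $\tilde u\in G$, then $\Delta'-\Delta'(\tilde u)\|\cdot\|$ has strict contact along $G$ at $\tilde u$.*

*Proof.* The first assertion follows from (b) and the implicit function theorem. The new function satisfies (a) and (b). Given (a), condition (c) says that the gradient is positive on the nonzero elements of the projection of $\Gamma_0$ onto $L^\perp$. This cone is closed, so (c) persists.

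By compactness, (d) persists outside a small conic neighborhood of $u$. For $u'\in\Gamma_0$ near $u$, let $u''$ be its projection onto $L$. By (b), the new function is nonnegative at $u''$, with equality only on $\mathbb R_+\tilde u$. By (c), it increases strictly from $u''$ to $u'$ if these points differ. □

To include infinitesimal pairs, we use the compact set

$$\mathcal P:=\{q=(x,y,w)\mid x,y\in X,\ \|w\|=1,\ y-x=\|y-x\|w\}$$

and put $D_q:=\int_0^1d_x\sigma(x+t(y-x),\cdot)w\,dt$. Thus $\Delta_{xy}=\|y-x\|D_q$. We call $q$ *diagonal* if $x=y$. For $u\in G\setminus\{0\}$ let

$$\mathcal N(G,u):=\{q\in\mathcal P\mid D_q\ge0\text{ on }\Gamma,\ \nabla_GD_q(u)=0\}.$$

We define four subsets of $\mathcal F$.

- $F\in\mathcal D_2$ if some $\mathcal N(G,u)$ with $\dim G\ge2$ is nonempty.
- $F\in\mathcal D_3$ if some $\mathcal N(G,u)$ with $2\le\dim G<n$ contains elements $(x,z,w)$ and $(z,y,w')$. A single diagonal element suffices.
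- $F\in\mathcal O_2$ if, for some $x,y\in\operatorname{int}X$, the function $\Delta_{xy}$ has strict contact along a face $G$ at a point $u\in\operatorname{ri}G$, and the following holds at $(x,y)$. The function $\mu(x,y):=\min_{\Gamma\cap\mathbb S}\Delta_{xy}$, which is smooth there by Lemma 3.2, satisfies $\mu_x\ne0$, $\mu_y\ne0$ and $\mu_{xy}(w,w')\ne0$ for some $w\in\ker\mu_x$, $w'\in\ker\mu_y$.
- $F\in\mathcal O_3$ if it has a *nondegenerate triple*. This means that there are $x,z,y\in\operatorname{int}X$, a face $G$ with $2\le\dim G<n$ and $u\in\operatorname{ri}G$ such that $\Delta_{xz}$ and $\Delta_{zy}$ have strict contact along $G$ at $u$, and $\nabla_G\sigma(\cdot,u)\colon\mathbb R^n\to L$ is a submersion at $x$, $z$ and $y$.

The sets $\mathcal D_i$ are closed by compactness. The sets $\mathcal O_i$ are open by Lemma 3.2 and the implicit function theorem.

**Lemma 3.3.** *There is an open dense set $\mathcal E\subset\mathcal F$ whose elements satisfy:*

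*(E1) No $D_q$ with $q\in\mathcal P$ vanishes identically on $\Gamma$.*

*(E2) If $\dim G\ge n$ and $u\in G\setminus\{0\}$, then $\nabla_G\sigma(\cdot,u)$ has finite multiplicity at every point of $X$.*

*Proof.* Condition (E1) is open. For distinct $u^1,\dots,u^{2n+1}\in\Gamma\cap\mathbb S$, the functions $\sigma(\cdot,u^i)$ can be perturbed independently. By Whitney's theorem they can be made the components of an injective immersion of $X$, which gives (E1).

For (E2), choose $\Sigma_l$ of codimension greater than $n+m$. Add $\langle c(x),u\rangle$ to $\sigma$, where $c\colon\mathbb R^n\to L$ is a polynomial map of degree at most $l$. This adds $c$ to $\nabla_G\sigma(\cdot,u)$. By parametric transversality, for almost every $c$ the $l$-jets without constant term avoid $\Sigma_l$ on $X\times(G\cap\mathbb S)$. This is an open condition, and there are finitely many faces. □

**Lemma 3.4.** *It holds $\mathcal D_3\cap\mathcal E\subset\operatorname{cl}\mathcal O_3$. If $n\ge2$, then $\mathcal D_2\subset\operatorname{cl}\mathcal O_2$.*

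*Proof.* We make several arbitrarily small perturbations. After composing $F$ with a dilation, the given points lie in $\operatorname{int}X$. If one of the given elements $q$ is diagonal, we retain only that one. Otherwise the given points are distinct, where (E1) excludes $x=y$ for a triple.

If $r(u)\ge2$, replace $G$ by the face with $u$ in its relative interior. If $r(u)=1$, replace it by a two dimensional face of $G$ containing $u$. In both cases $\nabla^2D_q(u)$ is positive semidefinite on $L\cap u^\perp$. Add a small positive multiple of $\lambda(x)\theta$ to $\sigma$, where $\lambda$ is smooth and increases strictly along the given points, or has positive derivative in direction $w$ in the diagonal case. Then each retained $D_q$ has strict contact at $u$.

Next choose $\tilde u\in\operatorname{ri}G\cap\mathbb S$ close to $u$. By adding $\langle c(x),\cdot\rangle$ with a small smooth map $c\colon\mathbb R^n\to L$, we achieve $\nabla_GD_q(\tilde u)=0$. By Lemma 3.2 we may thus assume $u\in\operatorname{ri}G$. Further terms of this form leave the functions $D_q$ unchanged and vary the linear maps $A_x:=d_x\nabla_G\sigma(x,u)$ at the given points freely, subject only to $A_xw=0$ in the diagonal case.

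For $\mathcal D_3$ we make these maps surjective, which is possible since $\dim L<n$. This settles the nondiagonal case. In the diagonal case, the fiber of $\nabla_G\sigma(\cdot,u)$ through $x$ contains a curve tangent to $w$. By Lemma 3.2, three consecutive points on it close to $x$ form a nondegenerate triple.

For $\mathcal D_2$ in the diagonal case, arrange that $d_x\sigma(x,u)e>0$ for some $e$. Put $y=x+t(w+t'e)$. The minimum of $\Delta_{xy}/t$ on $\Gamma\cap\mathbb S$ extends smoothly to $(t,t')=(0,0)$, where it vanishes and has positive $t'$-derivative. It therefore has zeros with small $t>0$, and we are in the nondiagonal case. There, implicit differentiation gives

$$\mu_x=-u^\top A_x,\qquad\mu_y=u^\top A_y,\qquad\mu_{xy}(w,w')=\langle Q^{-1}A_xw,A_yw'\rangle$$

for $w\in\ker\mu_x$ and $w'\in\ker\mu_y$, where $Q$ is the Hessian in (b). First make $\mu_x$ and $\mu_y$ nonzero. Since $n\ge2$, we can choose $w,w'\ne0$. Varying $A_xw$ and $A_yw'$ within $L\cap u^\perp$ makes the last expression nonzero. □

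### 3.2 Reduction to multiobjective problems

**Theorem 3.5.** *(i) If $F\notin\mathcal D_2$, then $F$ has a multiobjective reduction whose components are finitely many functions $\sigma(\cdot,u^i)$.*

*(ii) If $F\in\mathcal O_2$, then $F$ has no multiobjective reduction.*

*Proof.* (i) By compactness, it suffices to find for each $q\in\mathcal P$ a finite subset of $\Gamma$ with the following property: if $q'$ is near $q$ and $D_{q'}\ge0$ on this subset, then $D_{q'}\ge0$ on $\Gamma$.

If $D_q$ has a negative value, one direction suffices. Otherwise let $\ell\in\Gamma\cap\mathbb S$ be a zero of $D_q$. By (3) and Lemma 2.2(i), we have $\langle\nabla D_q(\ell),e\rangle>0$ for all $e\in B_\ell$. Hence $D_{q'}(\ell+\varepsilon e)>D_{q'}(\ell)$ for small $\varepsilon>0$, uniformly in $e\in B_\ell$ and in $q'$ near $q$. By Lemma 2.2(ii), the zeros of $D_q$ in $\Gamma\cap\mathbb S$ are isolated, and they form the required finite set.

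(ii) We construct the standard examples of [1]. Scale $w'$ so that $\mu_{xy}(w,w')=-2$, and choose $e,e'$ with $\mu_xe=\mu_ye'=1$. For suitable $\alpha,\beta$, the curves $x(t)=x+tw+\alpha t^2e$ and $y(t)=y+tw'+\beta t^2e'$ satisfy

$$\mu(x(t),y(t'))=(t-t')^2+O(|t|^3+|t'|^3).$$

Suppose that $(f,\mathbb R^N_+)$ is a reduction. For $1\le i\le N+1$ and small $\rho>0$, put $x^i:=x(i\rho)$ and $y^i:=y(i\rho)-\rho^2e'/2$. Then $x^i\prec y^j$ if and only if $i\ne j$.

We have $f(x^i)\ne f(y^i)$, since otherwise (1) would give $x^j\prec y^j$ for $j\ne i$. So for each $i$ some component of $f$ is larger at $x^i$ than at $y^i$. Two indices $i\ne j$ share such a component $\varphi$. This gives the contradiction

$$\varphi(x^i)>\varphi(y^i)\ge\varphi(x^j)>\varphi(y^j)\ge\varphi(x^i).\qquad\square$$

### 3.3 Reduction to vector problems with a general cone

A function $\varphi$ is *monotone* if $x\preccurlyeq y$ implies $\varphi(x)\le\varphi(y)$. A *violation* is a triple $(x,y,u)$ such that $x\not\preccurlyeq y$ and $u$ minimizes $\Delta_{xy}/\|\cdot\|$ on $\Gamma\setminus\{0\}$. A space of functions *detects* it if it contains a monotone $\varphi$ with $\varphi(x)>\varphi(y)$. The functions $\sigma(\cdot,u)$ detect all violations. We move them into a finite dimensional space without losing monotonicity.

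**Lemma 3.6.** *Let $F\in\mathcal E\setminus\mathcal D_3$. Let $G$ be a face of $\Gamma_0$ with $\dim G\ge2$, let $\ell\in G\setminus\{0\}$ and let $e\in\operatorname{ri}G$. Then there are $\varepsilon_0>0$, a neighborhood $E$ of $e$ in $\Gamma_0$, and a finite dimensional space of smooth functions which detects all violations with*

$$u=\ell+\varepsilon v,\qquad0\le\varepsilon\le\varepsilon_0,\quad v\in E.$$

*Proof.* For $\varepsilon=0$ we use $\sigma(\cdot,\ell)$, so let $\varepsilon>0$. We take $E$ compact and $\varepsilon_0\le1$ so small that all directions below stay close to $\ell$. Write

$$\sigma(x,u)=\sigma(x,\ell)+\varepsilon\psi(x,\varepsilon,v).$$

The function $\psi$ is smooth, also at $\varepsilon=0$.

*Case 1: $\dim G<n$.* Since $F\notin\mathcal D_3$, the first and the second components of the elements of $\mathcal N(G,\ell)$ form disjoint compact sets. Choose open neighborhoods $U_1,U_2$ of these sets and smooth functions $\chi_1,\chi_2$ with disjoint supports and $\chi_i=1$ on $U_i$.

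We claim that, for some $\kappa>0$, the conditions $0<\varepsilon\le\kappa$, $v\in\Gamma_0$, $\|v-e\|\le\kappa$ and

$$D_q(u)\le\kappa\varepsilon,\qquad D_q\ge-\kappa\varepsilon\|\cdot\|/\|u\|\ \text{ on }\Gamma\tag{5}$$

imply $x\in U_1$ and $y\in U_2$ for $q=(x,y,w)$. Otherwise take counterexamples with $\kappa\to0$ and $q\to\bar q$. The numbers $D_q(\ell)$ and $D_q(\ell+2\varepsilon v)$ are at least $-O(\kappa\varepsilon)$, and their sum is $2D_q(u)+O(\varepsilon^2)$. Hence both are $O(\kappa\varepsilon)$. In the limit, $D_{\bar q}\ge0$, $D_{\bar q}(\ell)=0$ and $\langle\nabla D_{\bar q}(\ell),e\rangle=0$. By (3) we get $\bar q\in\mathcal N(G,\ell)$, a contradiction. Fix such a $\kappa$, and choose $\varepsilon_0$ and $E$ accordingly.

Let $(x,y,u)$ be a violation and $\eta>0$. Choose a polynomial $p_0$ within $\eta$ of $\psi(\cdot,\varepsilon,v)$ in $C^2(X)$. By compactness, its degree can be bounded independently of $(\varepsilon,v)$. Let $T_x,T_y$ be the first order Taylor polynomials of $p_0-\psi$ at $x$ and $y$, and put

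$$p:=p_0-\chi_1\big(T_x+\eta\|\cdot-x\|^2\big)-\chi_2\big(T_y-\eta\|\cdot-y\|^2\big).$$

Then $p\le\psi$ on $U_1\cap X$ and $p\ge\psi$ on $U_2\cap X$. Equality holds at $x$ if $x\in U_1$, and at $y$ if $y\in U_2$. For a fixed small $\eta$, the function $p-\psi$ has Lipschitz constant at most $\kappa$ on $X$. All functions

$$\varphi:=\sigma(\cdot,\ell)+\varepsilon p=\sigma(\cdot,u)+\varepsilon(p-\psi)$$

lie in one finite dimensional space.

Let $x'\preccurlyeq y'$ be distinct, with associated element $q'\in\mathcal P$. If $D_{q'}(u)>\kappa\varepsilon$, the Lipschitz bound gives $\varphi(x')\le\varphi(y')$. Otherwise (5) holds, and the same inequality follows from $x'\in U_1$ and $y'\in U_2$. Thus $\varphi$ is monotone.

Now let $q$ belong to $(x,y)$. If $D_q(u)<-\kappa\varepsilon$, the Lipschitz bound gives $\varphi(x)>\varphi(y)$. Otherwise (5) holds by the choice of $u$, and $\varphi(y)-\varphi(x)=\Delta_{xy}(u)<0$.

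*Case 2: $\dim G\ge n$.* We begin with two estimates for distinct points $x'\preccurlyeq y'$. Put $\delta:=\|y'-x'\|$, $\Delta:=\Delta_{x'y'}$ and $d:=\nabla_G\Delta(u)$.

Since $C$ is pointed, $\Gamma$ is the closure of its interior. By (E1) and compactness, a fixed large multiple $\tau$ of $\int_{\Gamma\cap\mathbb S}\sigma(\cdot,u')\,du'$ therefore satisfies

$$\tau(y')-\tau(x')\ge\delta.\tag{6}$$

For small $E$ we have $E-e/2\subset\Gamma_0$, because $\Gamma_0$ is polyhedral. Hence there is $\rho>0$ with

$$u+\varepsilon a\in\Gamma_0\quad\text{for all }a\in L\text{ with }\|a\|\le\rho.\tag{7}$$

The first two derivatives of $\Delta$ near $\ell$ are $O(\delta)$. Insert $a=-d/(\Lambda\delta)$ with a large constant $\Lambda$ into $\Delta(u+\varepsilon a)\ge0$. Taylor's formula gives Glaeser's inequality in the form

$$\varepsilon\|d\|^2\le2\Lambda\delta\,\Delta(u).\tag{8}$$

Let $Z\subset L$ be a closed ball containing all $\nabla_G\sigma(x,u')$ with $x\in X$ and $u'\in\Gamma\setminus\{0\}$. For $\omega=(\varepsilon,v,z)$ put

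$$g(x,\omega):=\nabla_G\sigma(x,\ell+\varepsilon v)-z,\qquad\Omega:=[0,\varepsilon_0]\times E\times Z.$$

We call a function *separable* if it is a finite sum of products $\alpha(x)\beta(\omega)$ of smooth functions.

By (E2), Theorem 2.3(i) applies at each point of $X\times\{(0,e)\}\times Z$ to the ideal generated by the products of two components of $g$. We patch the local representations with a partition of unity of the form $\alpha_i(x)\beta_j(\omega)$. Near this compact set, every smooth function thus differs from a separable one by a term $g^\top Qg$, where $Q$ is a smooth symmetric matrix function. Apply this to $\psi$ and to the components of $g$. After shrinking $\varepsilon_0$ and $E$, we obtain near $X\times\Omega$ separable maps

$$\Phi=\psi+g^\top Qg,\qquad\gamma^0=B_0g,$$

where $B_0$ is smooth and equals the identity wherever $g=0$.

Cover the compact subset of $X\times\Omega$ on which $B_0$ is singular by the positivity sets of finitely many product bump functions supported in $\{g\ne0\}$. Appending them to $\gamma^0$ gives a separable map $\gamma=Bg$ with $B$ smooth. Conversely, $g=A\gamma$ with $A$ smooth. Indeed, one can take $(B_0^{-1},0)$ where $B_0$ is invertible and $g\gamma^\top/\|\gamma\|^2$ where $\gamma\ne0$, and patch these choices.

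Let $\eta>0$ and $R:=A^\top(\eta\tau I-Q)A$. Approximate $R$ in $C^1$ on $X\times\Omega$ by a symmetric polynomial matrix $\tilde R$. Then

$$\Psi:=\Phi+\gamma^\top\tilde R\gamma=\psi+g^\top Tg,\qquad T:=\eta\tau I+B^\top(\tilde R-R)B,$$

and $\Psi$ is separable. Put $c:=1+\max_X|\tau|$. For a sufficiently good approximation we have $\|T\|\le c\eta$ and, by (6), $T(y',\omega)-T(x',\omega)\succeq\frac12\eta\delta I$. All functions

$$\varphi:=\sigma(\cdot,\ell)+\varepsilon\Psi(\cdot,\omega)=\sigma(\cdot,u)+\varepsilon g^\top Tg,\qquad\omega\in\Omega,$$

lie in one finite dimensional space. With $g=g(x',\omega)$ we have $g(y',\omega)=g+d$, and (8) yields

$$\begin{aligned}\varphi(y')-\varphi(x')&\ge\Delta(u)+\varepsilon\eta\big(\tfrac12\delta\|g\|^2-2c\|d\|\|g\|-c\|d\|^2\big)\\&\ge\Delta(u)-\varepsilon\eta\|d\|^2\big(2c^2/\delta+c\big)\\&\ge\Delta(u)\big(1-2\eta\Lambda(2c^2+c\operatorname{diam}X)\big).\end{aligned}$$

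The constants $c$ and $\Lambda$ do not depend on $\eta$. Hence all these functions are monotone if $\eta$ is small.

Finally, for a violation $(x,y,u)$ choose $z:=\nabla_G\sigma(x,u)$, so that $g(x,\omega)=0$. By (7) and the minimality of $u$,

$$\|g(y,\omega)\|=\|\nabla_G\Delta_{xy}(u)\|\le|\Delta_{xy}(u)|/\|u\|.$$

Therefore $\varphi(y)-\varphi(x)\le\Delta_{xy}(u)+c\eta\,\Delta_{xy}(u)^2/\|u\|^2$. Since $\Delta_{xy}(u)/\|u\|^2$ is uniformly bounded, this is negative for a fixed small $\eta$. □

**Theorem 3.7.** *Every $F\in\mathcal E\setminus\mathcal D_3$ has a reduction $(f,K)$ with $f$ smooth, $K$ closed, and $x\preccurlyeq y\Leftrightarrow f(y)-f(x)\in K$.*

*Proof.* By Lemmas 2.2 and 3.6 and the compactness of $B_\ell$ and $\Gamma\cap\mathbb S$, a finite dimensional space $V$ of smooth functions detects all violations. We may assume that $V$ is spanned by its monotone elements. Let the components of $f$ be a basis of $V$, and put

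$$K:=\{z\mid\langle\lambda,z\rangle\ge0\text{ whenever }\langle\lambda,f\rangle\text{ is monotone}\}.$$

This cone is closed, convex and pointed. The stated equivalence holds by construction, and it implies (1). □

### 3.4 Set-valued maps without a reduction

Let $G$ be a face of dimension $r$ with $2\le r<n$. Fix a basis of $L$. The hyperplanes on which one coordinate equals $\pm1$ give finitely many affine charts $v\mapsto u(v)$, $v\in\mathbb R^{r-1}$, for the rays of $L$. Where $u(v)\in\operatorname{ri}G$, put

$$k(x,v):=\sigma(x,u(v)),\qquad\pi_1(x,v):=x,\qquad\pi_2(x,v):=(v,k(x,v),\nabla_vk(x,v)).$$

For fixed $v$, the vector $(k,\nabla_vk)$ is the image of $\nabla_G\sigma(x,u(v))$ under a linear isomorphism. We call $k$ *transcendental* if no nonzero polynomial with integer coefficients in $k$ and its partial derivatives vanishes on a nonempty open set.

In this subsection all open sets are nonempty, and $W$ denotes an open set on which $\pi_2$ is a submersion. A map from an open set to $\mathbb R^N$ is *admissible* if it is defined and continuous on a subset of full measure. It is *free* if its values on every open subset span $\mathbb R^N$. A *linear relation of length $N$* on $W$ is a pair of nowhere vanishing admissible maps $a_i\colon\pi_i(W)\to\mathbb R^N$, at least one of them free, such that

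$$\langle a_1\circ\pi_1,a_2\circ\pi_2\rangle=0$$

wherever both are defined. Relations restrict to open subsets of $W$.

**Lemma 3.8.** *Let $\{i,j\}=\{1,2\}$, and let $a_i\colon\pi_i(W)\to\mathbb R^N$ be admissible, free and nowhere zero. Suppose that the values of $a_i\circ\pi_i$ on each fiber of $\pi_j$ in $W$ span a proper subspace. Then there is a linear relation of length $N$ on an open subset of $W$.*

*Proof.* Let $d<N$ be the largest dimension of these spans, and choose $d$ points of one fiber with independent values. Trivialize $\pi_j$ near these points. By Fubini's theorem, there are local sections of $\pi_j$ arbitrarily close to them along which $a_i\circ\pi_i$ is defined almost everywhere. Over a small open set, the $d$ values along these sections remain independent. By maximality they span all values on the respective fiber. Define $a_j$ by projecting a suitable fixed vector onto their orthogonal complement. □

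**Lemma 3.9.** *Let $(x^0,z^0,y^0)$ be a nondegenerate triple in the direction of $u(v^0)$. Let $(f,K)$ be a reduction such that $f$ is continuous at almost every point near $z^0$. Then every neighborhood of $(z^0,v^0)$ contains an open set with a linear relation.*

*Proof.* By the implicit function theorem, there are a small neighborhood $W=W_1\times W_2$ of $(z^0,v^0)$ and smooth maps $x(\omega)$, $y(\omega)$ with values near $x^0$, $y^0$ such that

$$\pi_2(x(\omega),v)=\pi_2(y(\omega),v)=\omega\qquad\text{for }\omega=(v,t,\xi)\in\pi_2(W).$$

By Lemma 3.2,

$$x(\omega)\prec z\prec y(\omega)\qquad\text{whenever }(z,v)\in W\text{ and }\pi_2(z,v)=\omega.\tag{9}$$

Let $X_0$ be the set of continuity points of $f$. Replace $W_1$ by an open subset for which the affine hull of $f(W_1\cap X_0)$ has the least possible dimension $d$. In affine coordinates on this hull, $a_1:=(1,f)$ is an admissible free map into $\mathbb R^{d+1}$.

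Suppose that the fiber over $\omega=(v,t,\xi)$ contains points $(z_0,v),\dots,(z_d,v)$ with $z_i\in X_0$ and affinely independent images $f(z_i)$. By Fubini's theorem, there are $\omega'=(v,t',\xi')$ with $t'>t$ and points $z_i'\in X_0$ arbitrarily close to $z_i$ with $\pi_2(z_i',v)=\omega'$. If they are close enough, the barycenter $p$ of the $f(z_i')$ lies in the simplex with vertices $f(z_i)$.

The set $K\setminus\{0\}$ is convex and closed under addition. By (1) and (9), it contains $p-f(x(\omega'))$ and $f(y(\omega))-p$. Hence $x(\omega')\prec y(\omega)$. This contradicts $k(x(\omega'),v)=t'>t=k(y(\omega),v)$. Thus Lemma 3.8 applies. □

To gain derivatives we use the following velocity averaging lemma. Results of this kind are due to [6, 9]. We include a proof of the version needed here, in which $H^s$ denotes the $L^2$-Sobolev space in $x$.

**Lemma 3.10.** *Let $Y\colon W\to\mathbb R^n$ be smooth with*

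$$\det(Y,\partial_{v_1}Y,\dots,\partial_{v_1}^{n-1}Y)\ne0\quad\text{on }W.\tag{10}$$

*Let $\beta$ have compact support in $W$, and let $\beta$ and $Y\cdot\nabla_x\beta$ belong to $L^2_v(H^s)$ with $s\ge0$. Then $M:=\int\beta\,dv\in H^{s+1/(8n)}$.*

*Proof.* By a partition of unity, we may assume that the support lies in the interior of a compact box in $W$. Apply an elliptic pseudodifferential operator of order $s$ in $x$ whose kernel is supported close to the diagonal. Its commutator with $Y\cdot\nabla_x$ has order $s$, so it suffices to treat $s=0$. By (10) and van der Corput's sublevel estimate, uniformly in the box,

$$\operatorname{meas}\{v\mid|Y(x,v)\cdot\xi|\le\alpha\|\xi\|\}\le c\,\alpha^{1/(n-1)}\qquad(\xi\ne0).$$

For large $\lambda$, decompose $\beta=\sum\beta_Q$ by a standard partition of unity on cubes $Q\subset\mathbb R^n$ with side length $\lambda^{-1/2}$ and centers $x_Q$. With $Y_Q:=Y(x_Q,v)$ we have

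$$Y_Q\cdot\nabla_x\beta_Q=Y\cdot\nabla_x\beta_Q+\operatorname{div}_x\big((Y_Q-Y)\beta_Q\big)+(\operatorname{div}_xY)\beta_Q.$$

The cutoffs have gradients $O(\lambda^{1/2})$, and $Y_Q-Y=O(\lambda^{-1/2})$ on $Q$. For $\lambda/2\le\|\xi\|\le2\lambda$, the Fourier transforms in $x$ therefore satisfy

$$|Y_Q\cdot\xi|\,|\hat\beta_Q|\le\lambda^{1/2}\rho_Q,\qquad\sum_Q\|\rho_Q\|_{L^2}^2\le c.$$

Split the $v$-integral according to whether $|Y_Q\cdot\xi|\le\alpha\|\xi\|$. The Cauchy–Schwarz inequality gives

$$\sum_Q\int_{\lambda/2\le\|\xi\|\le2\lambda}\Big|\int\hat\beta_Q\,dv\Big|^2d\xi\le c\big(\alpha^{1/(n-1)}+\lambda^{-1}\alpha^{-2}\big).$$

Let $P_\lambda$ be a smooth Littlewood–Paley cutoff to this annulus. The function $P_\lambda\int\beta_Q\,dv$ is rapidly decreasing in $\lambda$ outside the doubled cube, and the doubled cubes have bounded overlap. With $\alpha=\lambda^{-1/4}$ we obtain $\|P_\lambda M\|^2_{L^2}\le c\lambda^{-1/(4n-4)}$. Summation over dyadic $\lambda$ completes the proof. □

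**Lemma 3.11.** *If there is a linear relation on $W$, then $k$ is not transcendental on $W$.*

*Proof.* Assume that $k$ is transcendental.

*Step 1: A vector field along the fibers.* Let $Y$ be the vector product of the $n-1$ vectors

$$\nabla_xk,\qquad\nabla_x\partial_{v_i}k\ \ (1\le i\le r-1),\qquad\nabla_x\partial^l_{v_1}k\ \ (2\le l\le n-r).$$

Then $Y\cdot\nabla_x\pi_2=0$. The determinant in (10) is an integer polynomial in the derivatives of $k$. To see that this polynomial is nonzero, let $\gamma(t):=(1,t,\dots,t^{n-1})$ and replace $k$ by

$$\Big\langle x,\ \gamma(v_1)+\sum_{i=2}^{r-1}v_i\gamma^{(n-r+i-1)}(v_1)\Big\rangle.$$

For $v_2=\dots=v_{r-1}=0$, the vectors above are $\gamma,\gamma',\dots,\gamma^{(n-2)}$ at $v_1$, in some order. Thus $\langle Y,\gamma(t)\rangle$ is a nonzero constant multiple of $(t-v_1)^{n-1}$, and the determinant is nonzero. Since $k$ is transcendental, we may shrink $W$ so that (10) holds.

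*Step 2: A shortest relation.* Among all relations on open subsets of $W$, choose one of least length $N$, and replace $W$ by its domain. Clearly $N\ge2$.

Both maps are free. Otherwise one of them takes values in a hyperplane on an open set. Projecting the other one onto this hyperplane then gives a shorter relation on a smaller open set. Moreover, for $\{i,j\}=\{1,2\}$,

$$\text{each open }W'\subset W\text{ contains }N-1\text{ points of one }\pi_j\text{-fiber at which the values of }a_i\circ\pi_i\text{ are independent.}\tag{11}$$

Otherwise, delete the last component of $a_i$ and restrict to an open set on which the result is nowhere zero. Lemma 3.8 then gives a relation of length $N-1$.

*Step 3: Regularity.* Put $A_i:=a_ia_i^\top/\|a_i\|^2$. For a positive semidefinite matrix $M$ of rank $N-1$, the orthogonal projection onto its kernel is

$$\Pi(M):=\operatorname{adj}M/\operatorname{tr}\operatorname{adj}M.$$

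Suppose that $A_1\in H^s_{\rm loc}(\pi_1(W))$, which is true for $s=0$. Choose points of a $\pi_2$-fiber as in (11). There are diffeomorphisms $(x,v)\mapsto(\Theta_l(x,v),v)$ which preserve $\pi_2$ and map a neighborhood of the first point to neighborhoods of the $N-1$ points. On a small neighborhood $W'$ of the first point,

$$A_2\circ\pi_2=\Pi\Big(\sum_{l=1}^{N-1}A_1\circ\Theta_l\Big)\quad\text{almost everywhere.}\tag{12}$$

By admissibility, the denominator is bounded away from zero. Locally, $H^s\cap L^\infty$ is preserved by smooth changes of variables and by composition with smooth functions. Hence $\chi\,(A_2\circ\pi_2)\in L^2_v(H^s)$ for every $\chi\in C_c^\infty(W')$.

Now choose points $(x_0,v^l)\in W'$ of a $\pi_1$-fiber as in (11), and let $\chi\ge0$ be positive at them. For $\beta:=\chi\,(A_2\circ\pi_2)$ we have

$$Y\cdot\nabla_x\beta=(Y\cdot\nabla_x\chi)(A_2\circ\pi_2)$$

in the sense of distributions. Lemma 3.10 gives $M=\int\beta\,dv\in H^{s+1/(8n)}$. For almost all $x$ near $x_0$, the matrix $M(x)$ annihilates $a_1(x)$. Its other $N-1$ eigenvalues are bounded away from zero, because $A_2\circ\pi_2$ is continuous on its domain at the chosen points. Thus $A_1=\Pi(M)$ lies in $H^{s+1/(8n)}$ near $x_0$.

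We iterate this step, shrinking $W$ each time. By Sobolev's theorem and (12), for every prescribed integer $s$ there is an open set on which $A_1$ and $A_2$ agree almost everywhere with $C^s$ maps. Applying them to suitable fixed vectors gives a relation $(a,b)$ of length $N$ and class $C^s$. Step 2 applies to it as well.

*Step 4: A differential equation.* Put $\Phi(x,v,t,\xi):=\langle a(x),b(v,t,\xi)\rangle$, so that

$$\Phi(x,v,k,\nabla_vk)=0.\tag{13}$$

Suppose that $\Phi_t$ and $\Phi_\xi$ vanish along the whole graph of $(k,\nabla_vk)$. Differentiating (13) gives $\langle\partial_{x_i}a,b\circ\pi_2\rangle=0$ for all $i$. By (11), all $\partial_{x_i}a$ are then parallel to $a$ on an open set. This contradicts the freeness of $a$.

If some $\Phi_{\xi_i}$ is nonzero at a point of the graph, we use equation (13) and put $\zeta:=v_i$. Otherwise $\Phi_t$ is nonzero somewhere on the graph, and differentiation of (13) gives $\Phi_{x_1}+\Phi_t\,\partial_{x_1}k=0$. We then use this equation and put $\zeta:=x_1$. In both cases $k$ satisfies, on an open set, a first order equation whose derivative with respect to $\partial_\zeta k$ is nonzero.

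Differentiate this equation up to $s-1$ times, and use induction first on the total order and then on the order in $\zeta$. Every derivative of $k$ of order at most $s$ becomes a fixed rational function over $\mathbb Q$, with nonvanishing denominator, of the following quantities:

- the derivatives of $a$ and $b$ of order at most $s$,
- $\partial_\zeta k$ and the derivatives of $k$ of order at most $s$ which do not involve $\zeta$.

Let $d:=n+r-1$ be the number of variables of $k$. The number of these quantities is

$$N\binom{s+n}{n}+N\binom{s+2r-1}{2r-1}+1+\binom{s+d-1}{d-1}.$$

We have $n\le d-1$ because $r\ge2$, and $2r-1\le d-1$ because $r<n$. So this number is $O(s^{d-1})$. Choose $s$ in Step 3 so large that it is less than $\binom{s+d}{d}$. Then the rational functions representing the $\binom{s+d}{d}$ derivatives of $k$ are algebraically dependent over $\mathbb Q$. This contradicts the transcendence of $k$. □

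**Theorem 3.12.** *Let $F$ have a nondegenerate triple with middle point $z$ in the direction of $u(v)$, and let $k$ be transcendental near $(z,v)$. Then $F$ has no reduction with an almost everywhere continuous map $f$. If in addition*

$$d_x\sigma(z,\cdot)w>0\ \text{ on }\Gamma\setminus\{0\}\quad\text{for some }w\in\mathbb R^n,\tag{14}$$

*then $F$ has no reduction with a closed cone $K$, whatever the map $f$.*

*Proof.* The first assertion follows from Lemmas 3.9 and 3.11, and it uses continuity only near $z$.

Assume (14), and let $(f,K)$ be a reduction with $K$ closed. Near $z$, each $\langle\lambda,f\rangle$ with $\lambda\in K^*$ is nondecreasing along all directions of an open cone containing $w$. Such a function is continuous at every point at which its restriction to the line with direction $w$ is continuous. So it has at most countably many discontinuities on each such line, and it is continuous almost everywhere. Since $K^*$ spans $\mathbb R^N$, the same holds for $f$, a contradiction. □

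### 3.5 Generic set-valued maps

We can now state our main result, under the standing assumptions of Section 2.

**Theorem 3.13.** *There is a residual set $\mathcal R\subset\mathcal F$ such that, for every $F\in\mathcal R$, the following statements are equivalent:*

*(i) $F$ has a reduction with a smooth map and a closed cone.*

*(ii) $F$ has a reduction with an almost everywhere continuous map.*

*(iii) $F$ has no touching triple at a direction $u$ with $2\le r(u)<n$.*

*If $n\ge2$, then $F\in\mathcal R$ has a multiobjective reduction if and only if it has no touching pair at a direction $u$ with $r(u)\ge2$.*

*Proof.* Fix a face, a chart, a nonzero integer polynomial and a rational ball in the domain of $k$. The polynomial in the derivatives of $k$ fails to vanish identically on this ball for an open set of maps $F$. This set is dense, since the jet of $k$ at one point can be varied freely. Hence generically all functions $k$ of Section 3.4 are transcendental.

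Let $\mathcal R$ consist of those maps with this property which lie in $\mathcal E$, in $\mathcal O_3\cup(\mathcal F\setminus\mathcal D_3)$ and, if $n\ge2$, in $\mathcal O_2\cup(\mathcal F\setminus\mathcal D_2)$. By Lemmas 3.3 and 3.4, $\mathcal R$ is residual.

At a touching direction $u\in\operatorname{ri}G$, the nonnegative differences in (2) vanish, and so do their gradients $\nabla_G$. Thus, if (iii) fails, then $F\in\mathcal D_3$ and hence $F\in\mathcal O_3$. By Theorem 3.12, (ii) fails. If (iii) holds, then $F\notin\mathcal O_3$ and hence $F\notin\mathcal D_3$. Theorem 3.7 gives (i), and (i) implies (ii). The last assertion follows in the same way from Theorem 3.5. □

Example 3.1 shows that genericity cannot be omitted.

**Corollary 3.14.** *Let $n_0:=\max\{2,\,m-\dim C\}$. Thus $n_0=2$ for $C=\mathbb R^m_+$, and $n_0=m$ for set inclusion.*

*(i) If $n\le n_0$, then every $F$ in an open dense subset of $\mathcal F$ has a smooth reduction with a closed cone.*

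*(ii) If $n\ge2$, then no $F$ in a certain nonempty open subset of $\mathcal F$ has a multiobjective reduction.*

*(iii) If $n>n_0$, then there is a nonempty open subset of $\mathcal F$ whose generic element has no reduction with a closed cone, not even a discontinuous one.*

*Proof.* The faces of $\Gamma$ have exactly the dimensions $m-\dim C,\dots,m$. For $n\le n_0$, the set $\mathcal D_3$ is therefore empty, and Theorem 3.7 gives (i).

Choose a face $G$ of dimension $n_0$, a point $u\in\operatorname{ri}G\cap\mathbb S$, and $\theta$ as in (4). Let $\sigma_0$ belong to the constant map whose value is the unit ball. For small $\eta>0$, the function $\sigma_0+\eta x_n\theta$ defines an element of $\mathcal D_2$. So $\mathcal O_2\ne\emptyset$ for $n\ge2$ by Lemma 3.4, and Theorem 3.5 gives (ii).

For $n>n_0$, take a surjective linear map $A\colon\mathbb R^n\to L$ which annihilates the last unit vector $e^n$, and consider

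$$\sigma_0+\eta\big(x_n\theta+\langle Ax,\cdot\rangle\big).$$

Three consecutive interior points on a line with direction $e^n$ form a nondegenerate triple. If $Aw'=u$ and $w'_n=0$, then (14) holds for $w=e^n+\delta w'$ with small $\delta>0$. Both properties persist under small perturbations. Theorem 3.12 gives (iii). □

**Remark 3.15.** *For $n>m$ there is a first order test. Let $F\in\mathcal R$, and suppose that the cone $\{w\mid d_x\sigma(x,\cdot)w\ge0\text{ on }\Gamma\}$ is not polyhedral at some $x\in X$. By the proof of Theorem 3.5(i), some element $(x,x,w)$ then lies in a set $\mathcal N(G,u)$ with $\dim G\ge2$. Hence $F\in\mathcal D_3$, and $F$ has no continuous reduction.*

## 4 Consequences for set-valued test instances

The solution sets of the test instances in [2] are known because these instances are reducible. By Corollary 3.14, reducibility is not a generic property once there are three variables and the natural ordering cone is used. Theorem 3.12 allows us to write down irreducible instances whose solution sets are still known.

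**Example 4.1.** *Let $X=[0,1]^3$, $C=\mathbb R^2_+$, $\star=u$ and $u(v)=(v,1-v)$. Enumerate the primes as $p_\alpha$, $\alpha\in\mathbb N_0^4$, and define the entire function*

$$\vartheta(x,v):=\sum_\alpha\frac{\exp(-\sqrt{p_\alpha})}{\alpha!}\,x_1^{\alpha_1}x_2^{\alpha_2}x_3^{\alpha_3}\big(v-\tfrac12\big)^{\alpha_4}.$$

*We perturb the discs of Example 3.1 by putting*

$$k(x,v):=x_1v+x_2(1-v)+(1+x_3)\sqrt{v^2+(1-v)^2}+\eta\,v(1-v)\vartheta(x,v),$$

*where the last term is cut off smoothly outside a neighborhood of $0\le v\le1$. For every sufficiently small rational $\eta>0$, this defines a map $F\in\mathcal F$ with the following properties.*

*(i) For every $S_0\subset[0,1]^2$, the minimal solutions on $S=S_0\times[0,1]$ are exactly the points $(x_1,x_2,0)$ for which $(x_1,x_2)$ is nondominated in $S_0$ w.r.t. $\mathbb R^2_+$.*

*(ii) The restriction of $F$ to any subset of $X$ with nonempty interior has no reduction with a closed cone.*

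*Proof.* (i) For small $\eta$ and $0\le v\le1$, the function $k$ is nondecreasing in each $x_i$ on $X$. Moreover,

$$k(x,1)=1+x_1+x_3,\qquad k(x,0)=1+x_2+x_3.$$

Thus $x\le y$ componentwise and $x\ne y$ imply $x\prec y$, so every minimal solution has the stated form. Conversely, if $x$ has this form and $y\preccurlyeq x$ with $y\in S$, then $y_i+y_3\le x_i$ for $i=1,2$. This forces $y=x$.

(ii) Let $u=(1,1)/\sqrt2$ and $G=\mathbb R^2_+$. For $\eta=0$, the map $\nabla_G\sigma(\cdot,u)$ is a submersion whose differential has kernel spanned by $w=(-u,1)$. The function $d_x\sigma(x,\cdot)w=\|\cdot\|-\langle u,\cdot\rangle$ has strict contact at $u$. By Lemma 3.2, for small $\eta$ any three consecutive nearby interior points of a fiber of this map form a nondegenerate triple. Condition (14) holds everywhere with the third unit vector.

The square roots of the primes are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the numbers $\exp(-\sqrt{p_\alpha})$ are therefore algebraically independent. Up to any order, the derivatives of $k$ at $(0,\frac12)$ arise from them by an invertible triangular affine map with algebraic coefficients. So these derivatives are algebraically independent as well. Since $k$ is analytic on $\mathbb R^3\times(0,1)$, it is transcendental there. Theorem 3.12 now applies to every cube contained in $X$. □

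One may take for $S_0$ the scaled image set of any bounded biobjective test problem whose nondominated set is known. If this image set has nonempty interior, the resulting set-valued instance has a known solution set and no reduction with a closed cone.
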